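# Fair Feature Selection with a Partially Known Random Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting counterfactually fair features requires knowing which variables descend from the sensitive attribute. A partially known causal graph leaves some variables as *possible descendants*, which must be discarded or used at the risk of unfairness. Existing criteria recognise these variables but do not say how many there are. We count them asymptotically in Erdős–Rényi DAGs, for any proportion of randomly supplied background knowledge. As the average degree grows, almost every edge becomes oriented. Nevertheless, without background knowledge, a fraction $e-5/2\approx21.8\%$ of all cause–effect relations remains unidentifiable, and the same fraction holds among the causes of almost every single feature. This persists up to a sharp threshold at average degree $\log n-\log\log n$, beyond which the fraction vanishes. We give explicit limits below, inside and above the threshold window.

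## 1 Introduction

A predictor built from non-descendants of the sensitive attribute is counterfactually fair [1]. Observational data and background knowledge usually determine the causal graph only up to a maximally oriented partially directed acyclic graph (MPDAG). Zuo et al. [2] classify ancestral relations in an MPDAG and propose two selection rules:

- `Fair` discards every possible descendant, and so may waste fair features;
- `FairRelax` keeps every possible descendant, and so may admit unfair features.

They compare the rules on Erdős–Rényi DAGs, and study the influence of background knowledge by simulation only.

Related theory falls into two groups. The first decides the type of an ancestral relation in a given graph [2–5]. The second counts undirected edges or equivalent DAGs in a random graph [6–9]. Appendix C discusses both. Erdős–Rényi DAGs of large degree have few undirected edges, which suggests that both rules should be nearly as good as knowing the graph. This leads to our question: **how many features do the two rules get wrong?**

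Counting edges gives a misleading answer. The ancestors of a variable multiply as one moves back through the causal order, so they concentrate where the few undirected edges lie. Our contributions are as follows.

- We prove laws of large numbers for the errors of both rules, and locate a sharp threshold (Theorem 4.4).
- We show that below the threshold the error proportions tend to explicit positive constants, even feature by feature (Corollary 5.1 and Theorem 5.2).
- We give the exact effect of random background knowledge, and show that a few well-chosen orientations cannot replace it (Proposition 5.3).
- We quantify the value of the root node assumption of [2] (Proposition 5.4).

## 2 Background

### 2.1 Causal graphs

For a DAG $\mathcal D$, we write $pa(v)$, $an(v)$ and $de(v)$ for the parents, ancestors and descendants of $v$. The last two sets include $v$. A *source* is a vertex without parents.

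Background knowledge is a set of *disclosed* edges of $\mathcal D$. Let $[\mathcal G]$ be the class of DAGs that are Markov equivalent to $\mathcal D$ and contain the disclosed edges. The MPDAG $\mathcal G$ has the skeleton of $\mathcal D$, and directs exactly the edges on which all members of $[\mathcal G]$ agree [10]. With no disclosed edges, it is the CPDAG.

A vertex $T\ne A$ is a *definite descendant*, *possible descendant* or *definite non-descendant* of $A$ if it descends from $A$ in all, some but not all, or none of the members of $[\mathcal G]$, respectively. Following [4, 5], a definite descendant is *explicit* if $\mathcal G$ has a directed path from $A$ to $T$, and *implicit* otherwise.

### 2.2 Counterfactual fairness

A predictor is counterfactually fair if, given an individual's observed attributes, intervening on the sensitive attribute $A$ leaves the law of the prediction unchanged. Functions of non-descendants of $A$ have this property [1, Lemma 1]. We compare `Fair` and `FairRelax` with the oracle that selects exactly the non-descendants in $\mathcal D$. As in [2], there are no hidden confounders and no selection bias.

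## 3 Problem formulation

Let $\mathcal D$ have vertex set $[n]=\{1,\dots,n\}$, and contain each edge $u\to v$, $u<v$, independently with probability $p$. Each edge is disclosed independently with probability $1-\theta$, where $\theta\in(0,1]$ is fixed. The analyst sees $\mathcal G$ but not the vertex order. Put

$$c=np,\qquad \lambda=pe^{c},\qquad \varepsilon=e^{-c},\qquad r=1-p,\qquad L=\log(1/p).$$

Throughout, $p\to0$ and $\liminf c>0$. If $c=\log n-\log\log n+s$ with $s$ fixed, then $\lambda\to e^s$.

We count ordered pairs $(A,T)$ of distinct vertices, viewed as a sensitive attribute and a feature.

| Count | Condition on $T$ | Meaning |
|---|---|---|
| $R$ | descendant of $A$ in $\mathcal D$ | excluded by the oracle |
| $U$ | possible descendant, and descendant in $\mathcal D$ | wrongly admitted by `FairRelax` |
| $W$ | possible descendant, but not descendant in $\mathcal D$ | wasted by `Fair` |
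| $H$ | implicit descendant | needs the incomplete-critical-set clause of [2, Theorem 4.5] |

Thus $U/R$ is the fraction of cause–effect relations that $\mathcal G$ does not identify.

## 4 Ancestral relations in random MPDAGs

In this section, we reduce the four counts to questions about a forest and then determine their limits. All proofs are in Appendix B.

### 4.1 Reduction to a forest

Build a forest $F$ as follows. Start with the sources of $\mathcal D$. Repeatedly add $v$ and the edge $u\to v$ whenever $u\in F$, $pa(v)=\{u\}$ and the edge is undisclosed.

Given a vertex set $Q$ and a target $T$, call $v\in Q$ *open relative to $Q$* if $v=T$, or if $\mathcal D$ has a directed path from $v$ to $T$ with no other vertex in $Q$. Otherwise $v$ is *closed*. For a tree $\tau$ of $F$, let $O_T(\tau)$ be the set of its vertices that are open relative to $\tau$.

Say that $v$ is *tied* to $u$ if $u\in pa(v)\subseteq pa(u)\cup\{u\}$. Then $u$ is the largest parent of $v$, so the ties also form a forest, which contains $F$. A tie tree is *bad* if it contains a tied vertex with at least two parents. Let $B$ be the set of vertices in bad tie trees.

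**Lemma 4.1.** *Let $A\notin B$ and $T\ne A$. The undirected edges of $\mathcal G$ at $A$ are its edges in $F$. If $A\notin F$, then $T$ is an explicit descendant or a definite non-descendant of $A$. If $A$ lies in a tree $\tau$ of $F$, then $T$ is*

1. *a definite non-descendant if $O_T(\tau)=\emptyset$;*
2. *an explicit descendant if $A\in O_T(\tau)$;*
3. *a possible descendant if $A\notin O_T(\tau)$ and $O_T(\tau)$ meets exactly one component of $\tau-A$;*
4. *an implicit descendant otherwise.*

Let $U^*,W^*,H^*$ be the counts obtained by applying this classification to every $A$, including those in $B$.

**Lemma 4.2.** *With high probability, $|B|\le p^{-1/5}$. For $X\in\{U,W,H\}$,*
$$X-X^*=o_P\big(p^{-2}\min(\lambda,1)\big),$$
*uniformly over all choices of disclosed edges.*

### 4.2 The law of an ancestor set

Ancestry events are strongly dependent, but one latent variable accounts for all of the dependence.

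**Lemma 4.3.** *Let $\Psi(s)=\prod_{j\ge0}(1+sr^j)$, and let $\xi>0$ have density proportional to $1/\Psi$. For each $T$, the indicators of $v\in an(T)$, $v<T$, are distributed as variables that, given $\xi$, are independent with odds $\xi r^{v-T}$. Moreover, $\xi/p$ converges to a standard exponential variable, in distribution and with all positive integer moments, and*
$$\mathbb P(v\notin an(T))\le3\big(pe^{p(T-v)}\big)^{-1/2}.\tag{1}$$

### 4.3 The limit theorem

For $t>0$, put $\ell=\log(1+t)/t$ and $g_t(x)=\big(\frac{1+t}{1+tx}\big)^{\theta/t}$. Define

$$f_U(t)=\int_0^1\frac{tx\,(g_t(x)-1)}{1+tx}\,dx,\qquad f_W(t)=\int_0^1\frac{e^{\theta(1-x)}-g_t(x)}{1+tx}\,dx,$$

$$f_H(t)=\frac{(e^{\theta\ell}-1)(e^{\theta(1-\ell)}-1)}{\theta}-f_U(t)-f_W(t),\qquad f_R(t)=\log(1+t),$$

$$\Phi_X(\lambda)=\int_0^\infty f_X(t)\,e^{-t/\lambda}\,\frac{dt}{t}\qquad(0<\lambda\le\infty).$$

Combining the three lemmas leads to our main result.

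**Theorem 4.4.**

*(i) If $\lambda\to0$, then $H=o_P(e^c/p)$ and*

$$\begin{aligned}
R&=\frac{e^c}{p}\Big(1-(1+c)\varepsilon+o_P(1)\Big),\\
U&=\frac{e^c}{p}\Big(\int_\varepsilon^1x\big(e^{\theta(1-x)}-1\big)\,dx+o_P(1)\Big),\\
W&=\frac{e^c}{p}\Big(\frac\theta2\int_\varepsilon^1(1-x^2)\,e^{\theta(1-x)}\,dx+o_P(1)\Big).
\end{aligned}$$

*(ii) If $\lambda\to\lambda_0\in(0,\infty)$, then $p^2X\to\Phi_X(\lambda_0)\in(0,\infty)$ in probability for $X\in\{R,U,W,H\}$.*

*(iii) If $\lambda\to\infty$, then in probability $p^2R\to\infty$, while $p^2X\to\Phi_X(\infty)\in(0,\infty)$ for $X\in\{U,W,H\}$.*

In particular, $U/R\to0$ in probability **if and only if** $c-\log n+\log\log n\to+\infty$. The threshold does not depend on $\theta$. Implicit descendants make up a positive fraction of all descendants only inside the threshold window.

Edges behave differently. By Lemmas 4.1 and 4.2 and bound (4) below, at most $|F|+|B|^2=O_P(1/p)$ edges are undirected, out of about $c^2/(2p)$. So almost all edges are oriented as soon as $c\to\infty$.

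## 5 Counterfactual fairness in random MPDAGs

We now apply these limits to feature selection, first for an arbitrary sensitive attribute and then for one that is a root node.

### 5.1 General case

Define
$$\alpha(\theta)=\frac{e^\theta-1-\theta}{\theta^2}-\frac12,\qquad\beta(\theta)=\frac{e^\theta-1}{2}-\alpha(\theta).$$
Evaluating the integrals in Theorem 4.4(i) at $\varepsilon=0$ gives the following.

**Corollary 5.1.** *If $c\to\infty$ and $\lambda\to0$, then $U/R\to\alpha(\theta)$ and $W/R\to\beta(\theta)$ in probability. Without background knowledge, the limits are $e-5/2$ and $2-e/2$.*

Note that $\alpha=\sum_{k\ge1}\theta^k/(k+2)!$ and $\alpha+\beta=\sum_{k\ge1}\theta^k/(2\,k!)$. The ratios of the coefficients decrease in $k$. Hence $\alpha/(\alpha+\beta)$ decreases from $1/3$ to $(2e-5)/(e-1)\approx0.254$ as $\theta$ goes from $0$ to $1$. In this regime, between a quarter and a third of the features that `FairRelax` adds to `Fair` are true descendants, whatever the proportion of background knowledge.

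These proportions are not produced by a few unusual features. Let $R_T,U_T,W_T$ be the counts restricted to one feature $T$, and set $0/0=0$.

**Theorem 5.2.** *Let $c\to\infty$, and choose $T$ uniformly from $[n]$. Then*
$$\Big(\frac{U_T}{R_T},\frac{W_T}{R_T}\Big)=\big(\alpha(\theta),\beta(\theta)\big)\,\mathbf 1\{T\le L/p\}+o_P(1).$$

Below the threshold the indicator equals one. At $c=\kappa\log n$ with $\kappa>1$, the errors persist for a fraction $1/\kappa$ of the features.

Disclosing all $O_P(1/p)$ undirected edges removes every error. The next result shows that this order of magnitude is needed for any first-order improvement.

**Proposition 5.3.** *Theorem 4.4 remains true if any $o(1/p)$ further edges are disclosed, even if they are chosen with full knowledge of $\mathcal D$.*

### 5.2 The value of the root node assumption

Declaring $A$ to be a root removes all its possible descendants [2, Proposition 5.2]. Suppose instead that $A$ is a root but the analyst does not declare it. Let $R^\circ$ and $U^\circ$ be the counts $R$ and $U$ restricted to sources $A$.

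**Proposition 5.4.** *If $c\to\infty$ and $\lambda\to0$, then $U^\circ/R^\circ\to\theta/3$ in probability.*

With no other knowledge, omitting the assumption therefore makes `FairRelax` admit one third of the descendants of root attributes.

## 6 Numerical illustration

The synthetic graphs of [2] have average degree $4$. The table evaluates our limits at that degree and in the regime of Corollary 5.1. The entries are values of the formulas, not simulation results.

| Edges disclosed | $U/R$ at $c=4$ | $W/R$ at $c=4$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| 0% | 0.240 | 0.678 | 0.218 | 0.641 |
| 10% | 0.210 | 0.571 | 0.191 | 0.539 |
| 30% | 0.154 | 0.389 | 0.140 | 0.367 |
| 60% | 0.081 | 0.183 | 0.074 | 0.172 |

Raising the degree far beyond $4$, while staying below the threshold, barely changes either proportion.

## 7 Conclusion and discussion

We have determined how often fair feature selection on an MPDAG disagrees with the oracle in Erdős–Rényi DAGs. A graph can be almost entirely oriented and still leave more than a fifth of its cause–effect relations unidentified.

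Our results count features. The unfairness of a fitted predictor also depends on effect sizes and on the outcome, which we do not model. We also take the MPDAG to be correct, and the constants belong to this random graph model. Heavy-tailed degrees and hidden confounders are natural next cases.

## A Preliminaries

We assume $p\le1/2$, write $C$ for constants, and write $\|\cdot\|_j$ for the $L^j$ norm.

### A.1 Existing results

**Fact A.1** [10, 11]. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures. Consequently, if an edge of a chordless directed path in a member of $[\mathcal G]$ is directed in $\mathcal G$, so are all later edges of that path.

**Fact A.2** [12]. A CPDAG has no partially directed cycle and no induced subgraph $a\to b-d$. Consequently, all edges within a *chain component* (a component of its undirected part) are undirected, and all vertices of the component have the same parents outside it.

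**Fact A.3** (Efron–Stein inequality [13]). Let $Y$ be a square-integrable function of independent inputs, and obtain $Y^{(v)}$ by resampling input $v$. Then $\operatorname{Var}Y\le\frac12\sum_v\mathbb E(Y-Y^{(v)})^2$.

### A.2 A standard growth bound

Suppose a process $Z$ starts at $1$. At step $i$ it increases by one with conditional probability at most $a_iZ$, and otherwise stays fixed. That step multiplies the expectation of $Z(Z+1)\cdots(Z+j-1)$ by at most $1+ja_i$. The final value therefore satisfies $\|Z\|_j\le j\exp(\sum_ia_i)$.

Exploring descendants forwards and ancestors backwards gives

$$\big\||de(v)|\big\|_j\le je^{p(n-v)},\qquad\big\||an(v)|\big\|_j\le je^{pv},\qquad\big\||\tau_\rho|\big\|_j\le je.\tag{2}$$

In the last bound we condition on $\rho$ being a source, $\tau_\rho$ is its tree in $F$, and $a_v=\theta pr^{v-2}$. Counting paths also gives $\mathbb P(v\in an(T))\le pe^{p(T-v)}$ for $v<T$.

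## B Detailed proofs

### B.1 Proof of Lemma 4.1

**Each chain component lies in one tie tree.** Let $w\to v$ be an edge of $\mathcal D$ inside a chain component $\mathcal C$ of the CPDAG. The parents of $v$ outside $\mathcal C$ are also parents of $w$, so the largest parent $u$ of $v$ lies in $\mathcal C$. The edge $u\to v$ is then in no v-structure. Every other parent of $v$ is therefore adjacent to $u$ and, being smaller, is a parent of $u$. Thus $v$ is tied to $u$. Either $w=u$, or $w\to u$ is an edge inside $\mathcal C$. Induction on $v$ places $w$ and $v$ in the same tie tree.

**Undirected edges outside $B$ belong to $F$.** Suppose $u\to v$ is undirected in $\mathcal G$ and its tie tree is not bad. Let $\mathcal C$ be its chain component. Every vertex of $\mathcal C$ with a parent in $\mathcal C$ is tied, so it has exactly one parent. By Fact A.2, $\mathcal C$ has no outside parents. Following parents back from $v$ gives a chordless path from a source, whose other vertices each have one parent. No edge of this path is disclosed, by Fact A.1. Hence the path lies in $F$.

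**Trees of $F$ can be rerooted.** A tree $\tau$ of $F$ is an induced subgraph of $\mathcal D$, and no edge enters it from outside. Orienting it away from any one of its vertices creates no cycle, changes no v-structure and reverses no disclosed edge. So every rooting occurs in $[\mathcal G]$, and the edges of $\tau$ are undirected. Conversely, each member of $[\mathcal G]$ orients $\tau$ away from some vertex, since any other orientation has a v-structure.

**Classification.** Suppose $A\notin F\cup B$. Then $A$ has no undirected edge. A shortest directed path from $A$ to $T$ in any member of $[\mathcal G]$ is chordless, so it is directed in $\mathcal G$ by Fact A.1.

Now let $A\in\tau$ with $A\notin B$. Every edge between $\tau$ and its complement is directed out of $\tau$ in $\mathcal G$. Apply the preceding argument to a shortest path from $u\in\tau$ to $T$ that has no other vertex in $\tau$. It shows that $O_T(\tau)$ is the same in every member of $[\mathcal G]$, and consists of the $u\in\tau$ with a directed path to $T$ in $\mathcal G$, possibly of length zero.

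In a given rooting, $T$ descends from $A$ exactly when $O_T(\tau)$ meets the subtree of $A$. That subtree is either all of $\tau$, or $\tau$ minus one component of $\tau-A$, and every such choice occurs. The four cases follow. ∎

### B.2 Proof of Lemma 4.2

Let $m=\min(n,\lceil3L/p\rceil)$. The probability that $v$ is tied to $u$ is $pr^{v-u-1}(1-pr)^{u-1}$. So the expected number of tied vertices beyond $m$ is at most $\sum_{v>3L/p}vp(1-pr)^{v-2}=o(1)$. By a binomial tail bound, with high probability all in-degrees in $[m]$ are at most $1/p$.

The expected number of tied vertices with at least two parents is at most
$$\sum_{u<v}pr^{v-u-1}(u-1)p^2(1-pr)^{u-2}\le r^{-2}.$$
Hence, with high probability, there are at most $p^{-1/10}$ bad trees.

Explore ties forwards from a vertex of $[m]$, attaching new vertices only to members of in-degree $d\le1/p$. Given the past, $v$ is tied to such a member with probability $pr^{v-2-d}\le4pr^{v-2}$. By Section A.2, the explored set has bounded twentieth moment. A union bound shows that, with high probability, every tie tree has at most $p^{-1/10}$ vertices. Thus $|B|\le p^{-1/5}$.

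By Lemma 4.1, it remains to bound the pairs with $A\in B$ that are counted in $U,W,H$ or their starred versions. In each such pair, $T$ descends in $\mathcal D$ from the root of the tie tree of $A$. This is immediate for the starred counts. For the others, take a shortest directed path from $A$ to $T$ in a member of $[\mathcal G]$. In $\mathcal G$ it consists of undirected edges, which stay in the tie tree, followed by directed edges.

*Case $\lambda\le1$.* By (2), $\max_{u\le m}|de(u)|\le p^{-1/10}e^c$ with high probability. The number of pairs is then at most $p^{-3/10}e^c=o(\lambda/p^2)$.

*Case $\lambda>1$.* When no vertex beyond $m$ is tied, $B$ equals the bad set of $\mathcal D[m]$, and every edge with head beyond $m$ is directed in $\mathcal G$ and lies outside $F$. A counted pair then has no directed path from $A$ to $T$ whose other vertices all exceed $m$. Given $\mathcal D[m]$, the expected number of such $T$ for each $A\le m$ is, by (1), at most
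$$m+\sum_{d\ge1}\min\big\{1,3(pe^{pd})^{-1/2}\big\}=O(L/p).$$
The total is $O_P(Lp^{-6/5})=o_P(p^{-2})$.

None of these bounds involves the disclosed edges. ∎

### B.3 Proof of Lemma 4.3

Reveal the vertices $T-1,T-2,\dots$ in turn. If $k$ ancestors have been found, counting $T$, the next vertex is a non-ancestor with probability $r^k$. We check that the mixture obeys the same rule.

After $d$ steps, the posterior density of $\xi$ is proportional to $\xi^{k-1}/\Psi(\xi r^{-d})$. The next odds $\eta=\xi r^{-d-1}$ therefore have density proportional to $\eta^{k-1}/\Psi(r\eta)$. Since $\Psi(\eta)=(1+\eta)\Psi(r\eta)$, the posterior mean of $1/(1+\eta)$ is
$$\frac{\int_0^\infty\eta^{k-1}\Psi(\eta)^{-1}\,d\eta}{\int_0^\infty\eta^{k-1}\Psi(r\eta)^{-1}\,d\eta}=r^k.$$

The same identity gives $\mathbb E\xi^{k-1}+\mathbb E\xi^k=r^{-k}\mathbb E\xi^{k-1}$. Thus
$$\mathbb E\xi^k=\prod_{j=1}^k(r^{-j}-1)\sim k!\,p^k,$$
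which proves the exponential limit.

Finally, $\Psi(s)\le e^{s/p}$, so the normalising constant is at least $p$ and the density of $\xi$ is at most $1/p$. Hence $\mathbb E\xi^{-1/2}\le3p^{-1/2}$. Now (1) follows from $(1+s)^{-1}\le s^{-1/2}$ and $r^{-1}\ge e^p$. ∎

### B.4 Proof of Theorem 4.4

#### B.4.1 Technical lemmas

A *seed* is a rooted tree on a set $Q\subseteq[n]$ whose labels increase away from the root. It *occurs* if its root is a source and all its edges belong to $F$. With $w_v=pr^{v-2}$,

$$\mathbb P(\text{the seed occurs})=\frac rp\,\theta^{|Q|-1}\prod_{v\in Q}w_v,\qquad\sum_vw_v\le2.\tag{3}$$

Occurrence depends only on edges with head in $Q$, while openness relative to $Q$ depends only on the other edges. The two are therefore independent.

We use two kinds of seeds. A *chain* is a path $v_0\to\dots\to v_k$. A *broom* is a chain ending at a marked vertex $A$, together with a nonempty set of leaves attached to $A$. A set of size $j$ supports one chain and $j-1$ brooms. So (3) gives

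$$\mathbb E\,\#\{\text{occurring chains and brooms of size }j\}\le\frac{j\,2^j}{j!\,p},\qquad\mathbb P(v\in F)\le Cr^v.\tag{4}$$

Put $x_v=e^{-pv}$. A *pattern* on $Q$ is a condition on the set of open vertices that fails when this set is empty. Let $\pi(t)$ be its probability when the vertices are independently open with odds $tx_v$.

**Lemma B.1.** *Suppose $\lambda$ is bounded. Uniformly over sets $Q$ of bounded size, the expected number of targets $T$ realising a pattern is*
$$\frac1p\Big(\int_0^\infty\pi(t)\,e^{-t/\lambda}\frac{dt}t+o(\lambda)\Big).$$

*Proof.* By inclusion–exclusion, it suffices to treat the pattern "some vertex of $J$ is open", for $J\subseteq Q$. Here $\pi(t)=1-\prod_{v\in J}(1+tx_v)^{-1}$. The targets realising it are the descendants of $J$ in $\mathcal D-(Q\setminus J)$.

Relabel this smaller graph. Labels move by $O(1)$, which changes $x_v$ and $\lambda$ by factors $1+O(p)$. By Lemma 4.3, the expectation is
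$$|J|+\sum_{T\notin J}\mathbb E\Big[1-\prod_{v\in J,\,v<T}(1+\xi r^{v-T})^{-1}\Big].\tag{5}$$
Bounded $\lambda$ implies $n=O(L/p)$, so $r^{v-T}=(1+o(1))e^{p(T-v)}$ uniformly. By passing to subsequences, we may assume that $\lambda$ converges.

Suppose $\lambda\to0$. For $a_i\ge0$ with sum $s$, we have $s-s^2\le1-\prod(1+a_i)^{-1}\le s$. The linear terms in (5), together with $|J|$, give $e^c\sum_{v\in J}x_v+o(e^c)$. The quadratic terms give $O(\sum_Tp^2e^{2pT})=O(\lambda^2/p)$. This agrees with the stated integral, which equals $\lambda\sum_{v\in J}x_v+O(\lambda^2)$.

Suppose $\lambda\to\lambda_0>0$. Dropping the restrictions $v<T$ and $T\notin J$ changes (5) by $O(1+np)=o(1/p)$. Put $z=pe^{pT}$. Targets with $z\le\delta$ contribute $O(\delta/p)$. The others form a Riemann sum in $\log z$ with mesh $p$, whose summands are uniformly Lipschitz in $z$ and $\xi/p$ on bounded sets. Using the exponential limit of $\xi/p$ and letting $\delta\to0$, we find that $p$ times (5) is
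$$\int_0^\lambda\!\int_0^\infty\pi(t)\frac{e^{-t/z}}z\,dt\,\frac{dz}z+o(1).$$
Finally, $\int_0^\lambda e^{-t/z}z^{-2}\,dz=e^{-t/\lambda}/t$. ∎

**Lemma B.2.** *Suppose $\lambda$ is bounded. Each count $Y$ below satisfies*
$$\mathbb EY=p^{-2}\Big(\int_0^\infty h_Y(t)\,e^{-t/\lambda}\frac{dt}t+o(\lambda)\Big),$$
*where*

$$h_{R+n}=\log\frac{1+t}{1+t\varepsilon},\qquad h_{U^*}=\int_\varepsilon^1\frac{tx(g_t(x)-1)}{1+tx}\,dx,\qquad h_{W^*}=\int_\varepsilon^1\frac{e^{\theta(1-x)}-g_t(x)}{1+tx}\,dx,$$

$$h_{U^*+H^*}=\int_\varepsilon^1\frac{e^{\theta(1-x)}}{1+tx}\Big[\exp\Big(\theta\int_\varepsilon^x\frac{ty\,dy}{1+ty}\Big)-1\Big]dx.$$

*Proof.* Each counted pair corresponds to exactly one occurring seed and a target realising a pattern, with openness taken relative to the seed.

- For $U^*$, the nonempty set $O_T(\tau)$ lies in the subtree of one child of $A$. Take the chain $v_0,\dots,v_k$ to that child, so $k\ge1$ and $A=v_{k-1}$. The pattern is that $v_k$ alone is open.
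- For $W^*$, take the chain to $A=v_k$. The pattern is that $v_k$ is closed and some earlier vertex is open.
- For $U^*+H^*$, take the broom at $A$ whose leaves are the children of $A$ in $\tau$ with subtrees meeting $O_T(\tau)$. The pattern is that $A$ is closed and all leaves are open.

A seed of size $j$ has at most $je^c$ such targets in expectation. By (4), seeds of size greater than $q$ contribute at most $\delta_qe^c/p$, where $\delta_q\to0$. The same bound holds for the tails of the limiting series below.

For seeds of size at most $q$, multiply (3) by the formula of Lemma B.1 and sum. By (4), the total error is $o(\lambda/p^2)$. After division by $\lambda$, the integral in that lemma is uniformly bounded and Lipschitz in the $x_v$. Also $w_v=(1+o(1))(x_{v-1}-x_v)$ uniformly. The sums over vertices therefore become integrals over $(\varepsilon,1)$, with a factor $\theta$ for each seed edge.

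Fix the coordinate $x$ of the last chain vertex. Summing over its ordered predecessors gives the factor
$$\sum_{k\ge0}\frac{\theta^k(1-x)^k}{k!}=e^{\theta(1-x)}$$
if they are unconstrained. If they must all be closed, it gives
$$\sum_{k\ge0}\frac1{k!}\Big(\theta\int_x^1\frac{dy}{1+ty}\Big)^k=g_t(x).$$
Summing over nonempty sets of open leaves gives the bracket in $h_{U^*+H^*}$. This proves the three starred formulas.

Lastly, $R+n=\sum_v|de(v)|$. Vertices $v>K/p$ contribute $O(e^{-K}e^c/p)$ in expectation. For the others, apply Lemma B.1 with $Q=\{v\}$, and then let $K\to\infty$. This gives $h_{R+n}=\int_\varepsilon^1\frac{tx}{1+tx}\frac{dx}x$. ∎

**Lemma B.3.** *If $\lambda$ is bounded, then $R,U^*,W^*,H^*$ have variance $o(e^{2c}/p^2)$. So do their restrictions to sources $A$.*

*Proof.* Apply Fact A.3, taking as input $v$ the edges into $v$ and their disclosure marks. Use primes for the resampled graph. Let $Z$ be the size of the largest tree of $F$, and let $M=\max_u|de(u)|$.

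At most $Z+Z'$ vertices $A$ lie in a tree containing $v$ in either graph. Each is in at most $M+M'$ counted pairs across the two graphs.

Any other $A$ either lies outside the forest in both graphs, or lies in the same tree $\tau$ in both. In the second case, $O_T(\tau)$ changes only if, in one of the graphs, the root of $\tau$ is an ancestor of $v$ and $T\in de(v)$. The change in a starred count is therefore at most
$$(Z+Z')(M+M')+(Z+Z')\big(|an(v)|+|an'(v)|\big)|de(v)|.$$
This also bounds the change in $R$, since a changed reachability relation uses a path through $v$. The restriction to sources changes only at $A=v$, which the first term covers.

By (2) with $j=20$, we have $\|Z\|_{20}\le Cn^{1/20}$ and $\|M\|_{20}\le Cn^{1/20}e^c$. Hölder's inequality and (2) bound the $L^2$ norm of the change by $Cn^{1/10}e^c$. The variance is thus $O(n^{6/5}e^{2c})$, which suffices because $n=O(L/p)$. ∎

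**Lemma B.4.** *Let $n$ be arbitrary and $z=pe^{pT}\ge1$. The expected number of $A\in F$ that are closed for $T$ relative to their tree is at most $Cz^{-1/4}/p$.*

*Proof.* Put $b=\lfloor(\log z)/(2p)\rfloor<T$. By (4), the expected number of vertices of $F$ beyond $b$ is $O(z^{-1/2}/p)$. This accounts for all $A>b$, and for all $A$ with an $F$-child beyond $b$.

Any other closed $A$ has no child in $an(T)\cap(b,T]$. This event is independent of $\{A\in F\}$. Applying (1) to the graph induced on $\{A\}\cup(b,T]$ bounds its probability by $3z^{-1/4}$. Sum over $A$ using (4). ∎

#### B.4.2 Completion of the proof

By Lemma 4.2, we may use the starred counts. For bounded $\lambda$, Lemma B.3 lets us replace each count by its mean.

*(i)* Uniformly in $\varepsilon$, we have $h_Y(t)=h_Y'(0)t+O(t^2)$. So $\mathbb EY=(e^c/p)(h_Y'(0)+o(1))$. Differentiating gives the stated formulas for $U$ and $W$, and for $R$ after subtracting $n=c\varepsilon\cdot e^c/p$. By Fubini's theorem,
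$$h'_{U^*+H^*}(0)=\int_\varepsilon^1\theta e^{\theta(1-x)}\int_\varepsilon^xy\,dy\,dx=\int_\varepsilon^1y\big(e^{\theta(1-y)}-1\big)dy=h'_{U^*}(0).$$
Hence $H=o_P(e^c/p)$.

*(ii)* Here $\varepsilon\to0$ and $p^2n\to0$. At $\varepsilon=0$,
$$h_{U^*+H^*}+h_{W^*}=(e^\theta-e^{\theta\ell})\int_0^1(1+tx)^{-1-\theta/t}\,dx=\frac{(e^{\theta\ell}-1)(e^{\theta(1-\ell)}-1)}\theta.\tag{6}$$
Dominated convergence gives the four limits. Clearly $f_R,f_U,f_W>0$. In the series for $h_{U^*+H^*}$, brooms with one leaf contribute at least $h_{U^*}$, and brooms with two leaves contribute a positive amount. So $f_H>0$.

*(iii)* Fix $K>1$ and let $n_K=\lceil\log(K/p)/p\rceil$, which is eventually less than $n$. The starred classification of pairs inside $[n_K]$ is the same in $\mathcal D$ as in $\mathcal D[n_K]$. By (ii), these pairs contribute $p^{-2}(\Phi_X(K)+o_P(1))$ to each count.

By Lemma B.4, starred pairs with $T>n_K$ number at most $CK^{-1/4}/p^2$ in expectation. By (4), those with $T\le n_K<A$ number at most $Cn_Kr^{n_K}/p=o(p^{-2})$ in expectation.

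Now let $K\to\infty$. Expression (6) is $O(t)$ near zero and $O(\log t/t)$ near infinity, so $\Phi_U(\infty)$, $\Phi_W(\infty)$ and $\Phi_H(\infty)$ are finite. On the other hand, $\Phi_R(K)\to\infty$. ∎

### B.5 Proof of Theorem 5.2

For uniform $T$, both $pT$ and $|pT-L|$ tend to infinity in probability. We first treat deterministic sequences with these properties. Put $\mu=e^{pT}$ and $z=p\mu$.

**Case $z\to\infty$.** Lemmas B.4 and 4.2 give $U_T+W_T=o_P(1/p)$. Applying (1) to the first $\lfloor1/p\rfloor$ vertices gives $R_T\ge1/(2p)$ with high probability. Both ratios therefore tend to zero.

**Case $z\to0$ and $\mu\to\infty$.** Fix $K$ and $q$. Let $N$ count the ancestors $v\le K/p$ of $T$. Let $Y$ be the part of $U_T^*$, or of $W_T^*$, that comes from chains with at most $q$ vertices, all at most $K/p$.

Some vertex of a set $Q$ is open with probability at most $|Q|z+\mathbf 1\{T\in Q\}$. By (3) and the path bound in Section A.2, the parts omitted from $Y$ and $N$ have expectation at most $(\delta_{K,q}+o(1))\mu$, where $\delta_{K,q}\to0$ as $K,q\to\infty$.

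Both $Y$ and $N$ are sums of indicators. A term of $Y$ asks that a chain occur and show a pattern. A term of $N$ asks only that one vertex be open. We compute second moments, allowing constants to depend on $K$ and $q$.

Pairs of terms with overlapping vertex sets contribute $O(\mu)$. Indeed, the expected number of overlapping pairs of occurring chains is at most $\mathbb E\sum_\tau|\tau|^2=O(1/p)$. Given occurrence, their union reaches $T$ with probability $O(z)$. Overlapping pairs that involve a term of $N$ number at most $qY+N$, which has mean $O(\mu)$.

Now take terms on disjoint sets $Q_1,Q_2$, put $Q=Q_1\cup Q_2$, and condition on the occurrence of any chains involved. Replacing openness relative to $Q_i$ by openness relative to $Q$ changes probabilities by $O(pz)$. To see this, note that no path enters an occurring chain from outside. A discrepancy therefore needs a path into the vertex of an $N$-term from the other set, and a path from that vertex to $T$. These events use disjoint sets of edges and have probabilities $O(p)$ and $O(z)$.

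Let $t=\xi r^{-T}$, so that $\mathbb Et^j\sim j!z^j$. For $J\subseteq Q$, Lemma 4.3 applied to $\mathcal D-(Q\setminus J)$ gives
$$\mathbb P(\text{all of }J\text{ are closed})=\mathbb E\prod_{v\in J}(1+tr^v)^{-1}+O(pz),$$
since relabelling changes each of the odds by a factor $1+O(p)$. As $pz=o(z^2)$, inclusion–exclusion lets us treat the vertices as independently open given $t$.

Given $t$, each of our patterns has probability $at+O(t^2)$. The coefficient $a$ is $r^{v_k}$ for $U^*$, is $\sum_{i<k}r^{v_i}$ for $W^*$, and is $r^v$ for $N$. The two patterns thus hold together with probability $2a_1a_2z^2+o(z^2)$. Summing with the weights (3) gives
$$\mathbb EY^2=(2y^2+o(1))\mu^2,\qquad\mathbb EYN=(2y\nu+o(1))\mu^2,\qquad\mathbb EN^2=(2\nu^2+o(1))\mu^2.$$
Here $\nu=1-e^{-K}$, and $y$ is the series for $h'_{U^*}(0)$ or $h'_{W^*}(0)$, with lower limit $e^{-K}$ and at most $q$ vertices per chain. As $K,q\to\infty$, $y$ tends to $\alpha$ or $\beta$, respectively.

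It follows that $\mathbb E(\nu Y-yN)^2=o(\mu^2)$. Removing the truncation gives
$$U_T^*-\alpha R_T=o_P(\mu),\qquad W_T^*-\beta R_T=o_P(\mu).$$
Given $\xi$, the variable $N$ is a sum of independent indicators with mean $(1+o_P(1))\nu\mu\xi/p$. So $N/\mu$ converges in distribution to $\nu$ times a standard exponential variable. Hence $\mu/R_T=O_P(1)$, and the starred ratios converge to $\alpha$ and $\beta$.

**Bad vertices.** Let $b_T$ count the $A\in B$ whose tie tree has its root in $an(T)$. By Section B.2, $b_T$ bounds both $|U_T-U_T^*|$ and $|W_T-W_T^*|$. With high probability,
$$\sum_{T\le L/p}b_Te^{-pT}\le|B|\,\max_{u\le m}\sum_{T\in de(u),\,T\le L/p}e^{-pT}.$$
Split the inner sum into blocks of length $1/p$ and apply (2) to the graph up to the end of each block. Its $L^{20}$ norm is then $O(L)$. The right side is therefore at most $p^{-3/10}=o(n)$ with high probability. For uniform $T$, this gives $b_T\mathbf 1\{T\le L/p\}=o_P(\mu)$, which completes the proof. ∎

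### B.6 Proof of Proposition 5.3

Lemmas 4.1 and 4.2 hold for arbitrary disclosed edges, so it suffices to compare starred counts. Disclosing $b=o(1/p)$ further edges affects at most $b$ trees of $F$. A tree with root $\rho$ accounts for at most $|\tau_\rho||de(\rho)|$ pairs.

For bounded $\lambda$, bound (2) gives
$$\mathbb E\sum_{\rho\text{ source}}|\tau_\rho|^2|de(\rho)|^2\le C\sum_\rho r^{\rho-1}e^{2c}\le Ce^{2c}/p.$$
By the Cauchy–Schwarz inequality, any $b$ trees account for $O_P(e^c\sqrt{b/p})=o_P(e^c/p)$ pairs.

For $\lambda\to\infty$, apply this argument inside $[n_K]$. Disclosure only shrinks the trees, so it cannot enlarge the set of pairs counted by $U^*+W^*+H^*$. The tail estimates in part (iii) of Section B.4.2 therefore still hold. Let $K\to\infty$. ∎

### B.7 Proof of Proposition 5.4

In the proof of Lemma B.2, $R^\circ$ corresponds to seeds consisting of one open vertex, apart from $O_P(1/p)$ diagonal pairs. The starred version of $U^\circ$ corresponds to chains with two vertices. After division by $e^c/p$, their means tend to
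$$\int_0^1x\,dx=\frac12\qquad\text{and}\qquad\theta\int_0^1x(1-x)\,dx=\frac\theta6.$$
Lemmas B.3 and 4.2 complete the proof. ∎

## C Additional related works

**Types of ancestral relations.** Perković et al. [3] characterise definite non-descendants in MPDAGs. Fang et al. [4] characterise definite descendants in CPDAGs and introduce explicit and implicit causes. Zuo et al. [2] extend the criterion to MPDAGs, and Zheng et al. [5] give local versions. The four cases in Lemma 4.1 are these criteria specialised to a tree.

**Markov equivalence in random graphs.** The closest work is Katz et al. [6], who use our model at constant density and show that the expected number of undirected edges converges. Reisach et al. [18] report small fractions of undirected edges in simulations at constant degree. Class sizes in other models are studied in [7–9]. In particular, Jahn et al. [8] obtain large classes from reversible edges at sources, which are the edges forming the first level of our forest. To our knowledge, the numbers of possible and implicit descendants have not previously been determined in a random graph model.

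**Reachability in random DAGs.** Our $\mathcal D$ is also known as the Barak–Erdős graph. Simon et al. [14] find the law of the number of descendants of a vertex, and Pittel and Tungol [15] study the phase transition of reachability near $p=\log n/n$. The behaviour of $R$ belongs to that theory, and we derive it only as a normalisation. Lemma 4.3 is a $q$-exchangeable mixture in the spirit of [16], and we claim no priority for it. Finally, $e-5/2=\sum_{k\ge1}1/(k+2)!$ is also the limiting frequency of fringe subtrees that are directed paths with at least one edge in a random recursive tree [17]. This offers an interpretation of the constant, but the proofs do not use it.
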